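# SUPERCONVERGENCE OF DUAL APPROXIMATIONS IN CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the error estimates of Hager and Ianculescu for dual finite element approximations. The problems have linear dynamics, a prescribed initial state, a smooth uniformly convex cost in which state and control are separated, and convex state and control constraints satisfying Slater and independence conditions. For linear elements on a uniform mesh and a nondegenerate solution, the order of the $L^2$ control error is raised from $1$ to $3/2$, and the state obtained by integrating the dynamics converges uniformly with order $2$. Both orders are best possible. A bound for the control error is also given without any assumption on the contact set. The gain of a full power of the mesh spacing, known for unconstrained problems, persists under control constraints and fails under state constraints.

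**Key words.** duality, finite elements, superconvergence, state constraints, optimal control

**TABLE OF CONTENTS**

1. Introduction
2. The method
3. Interpolation
4. Correctors
5. Fundamental inequalities
6. Error estimates
7. Lower bounds

References

## 1. Introduction

A convex control problem can be discretized by attaching a multiplier to the differential equation and restricting this multiplier to a space of piecewise polynomials. A state $x_h$ and a control $u_h$ are then recovered by pointwise minimization. Hager and Ianculescu [11, Thms. 10.1 and 10.2] prove that the combined $L^2$ error in $(x_h,u_h)$ is $O(h)$ for linear elements and, under a strict complementarity condition, $O(h^{3/2})$ for quadratic elements.

Their computations with linear elements show a faster rate for the control alone: $3/2$ on ordinary meshes, and $2$ when the contact points belong to the mesh. Without constraints, Mathis and Reddien [13] show that the control gains a factor $h$ over the state. The extension to constrained problems is posed as an open question in [11, § 11].

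We answer this question for initial value problems whose cost is smooth, uniformly convex and separated in state and control, and whose constraints satisfy Slater and independence conditions. On quasi-uniform meshes, we obtain the following.

1. For linear elements, the control error is bounded in terms of the smoothness of the state constraint multiplier, the size of the set where strict complementarity nearly fails, and the irregularity of the mesh. The contact set is arbitrary.
2. For a nondegenerate solution and a nearly uniform mesh, linear elements give control errors $O(h^{3/2})$ in $L^2$ and $O(h)$ in $L^\infty$. The state generated by $u_h$ has error $O(h^2)$ in $L^\infty$. The same estimates hold for higher degrees without the extra mesh condition, and they are sharp for every degree.
3. For quadratic elements, the estimate of [11] holds without strict complementarity if the multiplier density has bounded variation.
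4. The factor $h$ of Mathis and Reddien is gained when only the control is constrained. With a state constraint there may be no gain, and order $2$ can fail for a nondegenerate solution whose contact point is a mesh point.

Our class of problems is narrower than that of [11]. In § 7 we show that the gain for linear elements can be lost if the separation of the cost, the nondegeneracy, or the mesh condition is dropped.

Error estimates for dual approximations begin with Bosarge and Johnson [3], who treat the unconstrained regulator. Hager [8], [10] admits inequality constraints and dualizes all of them. For the Euler discretization of state constrained problems, Dontchev and Hager [6] obtain order $1$ in $L^2$ and $2/3$ in $L^\infty$, and Bonnans and Festa [2] obtain order $1$ in $L^\infty$ under further hypotheses. These two papers allow nonlinear dynamics, which we do not. Trélat and Mortari [16] reach geometric convergence for analytic arcs by prescribing the arc structure and treating the junction times as unknowns. The scheme studied here uses no such information.

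Several of our tools are classical. The energy argument follows the analysis of variational inequalities by Falk [7] and by Brezzi, Hager and Raviart [5]. Comparison with a specially chosen interpolant, with cancellation between neighboring elements, is the usual route to superconvergence of mixed methods; see Brandts [4]. Correctors are borrowed from homogenization [1], and the duality arguments descend from those of Aubin and Nitsche [14].

The particular difficulty here is that $x_h$ oscillates with amplitude $h$ inside each element, and the state constraint cuts off part of the oscillation. The main new step, in § 4, is a corrector which reproduces this effect and satisfies the constraint exactly.

## 2. The method

Let $\mathcal T=[0,1]$. We study the problem

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize}\quad C(x,u)=\int_{\mathcal T}[f(x(t),t)+g(u(t),t)]\,dt\\
&\text{subject to}\quad x'=Ax+Bu,\quad x(0)=x_0,\quad K(x(t),t)\le0,\quad H(u(t),t)\le0,
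\end{aligned}
$$

where $x(t)\in R^n$, $u(t)\in R^m$, and $K$ and $H$ are vector-valued. The argument $t$ is often suppressed, and $\nabla$ acts on the first argument. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the norms of $L^1$, $L^\infty$. The next three assumptions are in force throughout.

CONVEXITY ASSUMPTION. *The data $A,B,f,g,K,H$ are of class $C^3$ for $t$ in a neighborhood of $\mathcal T$. The components of $K$ and $H$ are convex in their first argument, and the eigenvalues of $\nabla^2f$ and $\nabla^2g$ are at least $\alpha>0$.*

SLATER ASSUMPTION. *There is a feasible pair $(\bar x,\bar u)$, with $\bar u$ continuous, such that $K(\bar x)<0$ and $H(\bar u)<0$ on $\mathcal T$.*

From now on $z=(x,u)$ is the unique solution of (P), and

$$\sigma=-K(x),\qquad G=\nabla K(x),\qquad D\phi=\phi'+A^T\phi .$$

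INDEPENDENCE ASSUMPTION. *The rows of $GB$ and $\nabla H(u)$ belonging to the constraints active at time $t$ are linearly independent, uniformly in $t\in\mathcal T$.*

Under these assumptions, Hager's regularity theorem [9] (see also [11, § 5]) asserts that $u$ is Lipschitz continuous, and that there are Lipschitz functions $p$ and $\lambda\ge0$, a function $\mu\ge0$ in $L^\infty$, and a vector $\kappa\ge0$ with

$$
\begin{gathered}
Dp=\nabla f(x)+G^T\mu,\qquad B^Tp=\nabla g(u)+\nabla H(u)^T\lambda,\qquad p(1)=-G(1)^T\kappa,\\
\mu\cdot\sigma=0,\qquad\lambda\cdot H(u)=0,\qquad\kappa\cdot\sigma(1)=0 .
\end{gathered}\tag{2.1}
$$

In particular $x$, $\sigma$ and $G$ lie in $W^{2,\infty}$. The function $\mu$ is the derivative of the multiplier called $\nu$ in [11]. We set

$$W=\nabla^2f(x)+\sum_j\mu_j\nabla^2K_j(x).$$

By continuity and compactness, there are $\theta>0$ and a finite cover of $\mathcal T$ by relatively open intervals, called *patches*, as follows. Each patch carries index sets $I,I'$ and a constant matrix $Z$ such that, for $t$ in the patch, $|\xi-x(t)|\le\theta$ and $|\upsilon-u(t)|\le\theta$:

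- $K_j(\xi,t)\le-\theta$ for $j\notin I$, and $H_i(\upsilon,t)\le-\theta$ for $i\notin I'$;
- the rows of $\nabla K_I(\xi,t)B(t)$ and $\nabla H_{I'}(\upsilon,t)$ are uniformly independent;
- the square matrix $T(t)=\begin{pmatrix}G_I(t)\\ Z\end{pmatrix}$ has a bounded inverse.

Let $X(q,t)$ minimize $f(\xi,t)-q\cdot\xi$ subject to $K(\xi,t)\le0$, and let $f^*(q,t)$ be the minimum value. Define $U$ and $g^*$ in the same way from $g$ and $H$. The maps $X$ and $U$ are continuous, and Lipschitz in $q$ with constant $1/\alpha$. We use one further standard fact [15], [11, Thm. A.5]:

(2.2) *If the active gradients at $X(q,t)$ are independent, then $X$ and its Kuhn–Tucker multiplier are Lipschitz functions of both arguments near $(q,t)$.*

For Lipschitz $\phi$, the dual functional of [11, § 8] is

$$L(\phi)=-\phi(0)\cdot x_0+\inf\{\phi(1)\cdot b:K(b,1)\le0\}+\int_{\mathcal T}[f^*(D\phi,t)+g^*(B^T\phi,t)]\,dt .$$

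Divide $\mathcal T$ into elements $J$ with lengths $h_J$ and midpoints $t_J$, and let $h=\max h_J$. The meshes are quasi-uniform, that is, $h/h_J$ is bounded. Let $\mathcal S_h$ consist of the continuous $R^n$-valued piecewise polynomials of degree at most $k$, where $k\ge1$. The approximation is

$$p_h\in\arg\max\{L(\phi):\phi\in\mathcal S_h\},\qquad z_h=(x_h,u_h)=(X(Dp_h,\cdot),\,U(B^Tp_h,\cdot)).$$

Our estimates hold for every maximizer $p_h$. As suggested in [11, § 11], we also form the *integrated state* $\hat x_h$, defined by

$$\hat x_h'=A\hat x_h+Bu_h,\qquad\hat x_h(0)=x_0 .$$

The operator $\Pi$ replaces a function by its mean on each element. We write $\delta x=x_h-x$, and similarly for the other variables, and put

$$y(t)=\int_0^t(A\,\delta x+B\,\delta u)\,ds .$$

The letters $c$ and $c_0$ denote generic positive constants depending only on the problem, on $k$, and on the bound for $h/h_J$. The spacing $h$ is always sufficiently small.

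LEMMA 2.1. *A maximizer $p_h$ exists, and $\|p_h\|_\infty\le c$. There is a point $b_h$ minimizing $p_h(1)\cdot b$ subject to $K(b,1)\le0$ such that*

$$\langle\delta x,D\phi\rangle+\langle\delta u,B^T\phi\rangle=(b_h-x(1))\cdot\phi(1)\qquad\forall\phi\in\mathcal S_h.\tag{2.3}$$

*Moreover,*

$$\Pi\,\delta x=\Pi y,\qquad b_h-x(1)=y(1).\tag{2.4}$$

*Proof.* We first argue as in [11, Thm. A.1]. If $\|r\|_1\le c_0$, the solution of $\xi'=A\xi+B\bar u+r$, $\xi(0)=x_0$, satisfies the state constraint. Hence $L(\phi)\le C(\xi,\bar u)+\langle\phi,r\rangle$. Minimizing over $r$ gives $L(\phi)\le c-c_0\|\phi\|_\infty$. Since $L$ is upper semicontinuous on $\mathcal S_h$ and $L(0)$ is finite, the first assertion follows.

The integral in $L$ is concave and differentiable on $\mathcal S_h$, with derivative $-\langle x_h,D\phi\rangle-\langle u_h,B^T\phi\rangle$ at $p_h$. The supergradients of the endpoint infimum are its minimizers. Thus for some minimizer $b_h$,

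$$\langle x_h,D\phi\rangle+\langle u_h,B^T\phi\rangle=b_h\cdot\phi(1)-x_0\cdot\phi(0).$$

The pair $z$ satisfies the same identity with $x(1)$ in place of $b_h$, which gives (2.3). Integration by parts turns (2.3) into

$$\langle\delta x-y,\phi'\rangle=(b_h-x(1)-y(1))\cdot\phi(1).$$

Constant and piecewise linear $\phi$ now give (2.4). □

## 3. Interpolation

For a piecewise constant function, $[\cdot]$ denotes the jump at an interior mesh point, and sums of jumps extend over all such points. The error is measured by three quantities:

$$
\begin{aligned}
\vartheta_h^2&=h+\sup_{0<s\le2h}\int_0^{1-s}|\mu(t+s)-\mu(t)|\,dt,\\
\gamma(\epsilon)&=\operatorname{meas}\{t:\mu_j(t)+\sigma_j(t)\le\epsilon\text{ for some }j\},\\
\omega_h^2&=h^{-1}\sum[h_J]^2 .
\end{aligned}
$$

All three are bounded. We always have $\vartheta_h\to0$, and $\vartheta_h=O(h^{1/2})$ if $\mu$ has bounded variation. On a uniform mesh $\omega_h=0$, and altering a bounded number of mesh points gives $\omega_h=O(h^{1/2})$.

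Averaging over an element, or over two adjacent elements, shows that

$$\|\mu-\Pi\mu\|_1+h\sum|[\Pi\mu]|\le\frac ch\iint_{|t-s|\le2h}|\mu(t)-\mu(s)|\,ds\,dt\le c\vartheta_h^2.\tag{3.1}$$

Hence the bounded function $s_h=h+\Pi|\mu-\Pi\mu|$ satisfies $\|s_h\|\le c\vartheta_h$.

Put $F=\nabla f(x)-A^Tp$ and $w=F'+G'^T\mu$. Then $p'=F+G^T\mu$, so $w=w_0+w_1\mu$ with $w_0$ and $w_1$ Lipschitz. Let $p_*\in\mathcal S_h$ agree with $p$ at the mesh points and satisfy, on each element,

$$p_*'=\Pi p'\quad\text{if }k=1,\qquad p_*'=\Pi p'+(t-t_J)\Pi w\quad\text{if }k\ge2 .$$

LEMMA 3.1. *We have*

$$|p-p_*|\le chs_h,\qquad\|p'-p_*'\|\le c\vartheta_h,\qquad\langle\Pi\mu,\sigma\rangle\le ch^2\vartheta_h^2 .$$

*If $k=1$, then*

$$Dp_*=\nabla f(x)+G^T\Pi\mu-(t-t_J)\Pi w+O(hs_h).\tag{3.2}$$

*If $k\ge2$, then (3.2) holds without the term $(t-t_J)\Pi w$.*

*Proof.* On $J$, the derivative of $F+G^T\Pi\mu$ is $\Pi w+O(h+|\mu-\Pi\mu|)$. Its mean is

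$$\Pi p'-\Pi(G^T(\mu-\Pi\mu))=\Pi p'+O(hs_h).$$

Therefore

$$F+G^T\Pi\mu=\Pi p'+(t-t_J)\Pi w+O(hs_h).$$

This gives $|p'-p_*'|\le c(h+|\mu-\Pi\mu|)$, then the bound for $p-p_*$, and then (3.2).

If $\Pi\mu_j\ne0$ on $J$, the nonnegative function $\sigma_j\in W^{2,\infty}$ vanishes at an interior point of $J$, so $\sigma_j\le ch^2$ on $J$. Consequently

$$\langle\Pi\mu,\sigma\rangle=\langle\Pi\mu-\mu,\sigma\rangle\le ch^2\|\mu-\Pi\mu\|_1 ,$$

and (3.1) completes the proof. □

The next lemma applies the argument of [11, § 9] to this interpolant.

LEMMA 3.2. *We have*

$$\frac\alpha2\|z-z_h\|^2\le L(p)-L(p_h)\le\begin{cases}ch^2&\text{if }k=1,\\ ch^2\vartheta_h^2&\text{if }k\ge2.\end{cases}\tag{3.3}$$

*Proof.* Define the nonnegative functions

$$\Lambda_\phi=f(x)-D\phi\cdot x-f^*(D\phi),\qquad\Theta_\phi=g(u)-B^T\phi\cdot u-g^*(B^T\phi).$$

Integration by parts gives

$$C(z)-L(\phi)=\int_{\mathcal T}(\Lambda_\phi+\Theta_\phi)\,dt+\phi(1)\cdot x(1)-\inf_{K(b,1)\le0}\phi(1)\cdot b.\tag{3.4}$$

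By (2.1), the right side vanishes for $\phi=p$. For $\phi=p_h$, uniform convexity gives the first inequality in (3.3).

For $\phi=p_*$ the endpoint terms cancel. Write $Dp_*=\nabla f(x)+G^T\Pi\mu+r$. Since $G(\xi-x)\le\sigma$ whenever $K(\xi)\le0$, uniform convexity yields

$$\Lambda_{p_*}\le\frac{|r|^2}{2\alpha}+\Pi\mu\cdot\sigma,\qquad\Theta_{p_*}\le\frac{|B^T(p-p_*)|^2}{2\alpha}.$$

Now use Lemma 3.1 and $L(p_h)\ge L(p_*)$. □

LEMMA 3.3. *$\|x-x_h\|_\infty\to0$ as $h\to0$.*

*Proof.* Let $k'=\min(k,2)$. By Lemma 2.1 and inverse inequalities, $Dp_h$ and its derivative are bounded by $ch^{-k'}$ on each element. Put $\varphi_t(\xi)=f(\xi,t)-Dp_h(t)\cdot\xi$.

Fix $0<\epsilon\le1$, and suppose that $|\delta x(t_0)|\ge\epsilon$ at a point $t_0$ inside an element $J$. Let $\xi_0$ lie on the segment from $x(t_0)$ to $x_h(t_0)$, at distance $\epsilon$ from $x(t_0)$. By convexity,

$$K(\xi_0,t_0)\le0,\qquad\varphi_{t_0}(x(t_0))-\varphi_{t_0}(\xi_0)\ge\alpha\epsilon^2/2 .$$

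For a suitable $c$, the Slater assumption shows that $\xi(t)=\xi_0+c|t-t_0|(\bar x(t)-\xi_0)$ satisfies the state constraint on $J$. Hence

$$\Lambda_{p_h}(t)\ge\varphi_t(x(t))-\varphi_t(\xi(t))\ge\alpha\epsilon^2/2-ch^{-k'}|t-t_0|\qquad(t\in J),$$

and $\int\Lambda_{p_h}\ge c_0\epsilon^4h^{k'}$. But this integral is $o(h^{k'})$ by (3.3) and (3.4). □

Thus $|\delta x|\le\theta$, and there is a unique measurable $\mu_h\ge0$ with

$$Dp_h=\nabla f(x_h)+\nabla K(x_h)^T\mu_h,\qquad\mu_h\cdot K(x_h)=0.\tag{3.5}$$

## 4. Correctors

For linear elements, the term $(t-t_J)\Pi w$ in (3.2) is of order $h$. We absorb it by perturbing the state. The perturbation solves a problem on the reference interval $-\frac12\le\tau\le\frac12$, where a bar denotes the mean.

LEMMA 4.1. *Let $Q$ be a symmetric $n\times n$ matrix with eigenvalues in $[\alpha_0,\alpha_1]$, where $\alpha_0>0$. Let $|q|\le\alpha_1$, and let $d_1,\dots,d_l\ge0$ with $l\le n$. There are continuous $R^n$-valued functions $\zeta$ and $\nu$, with $\nu_j=0$ for $j>l$, such that*

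$$
\begin{gathered}
Q\zeta+\tau q+\nu=\bar\nu,\qquad\bar\zeta=0,\\
\zeta_j\le d_j,\qquad\nu_j\ge0,\qquad\nu_j(\zeta_j-d_j)=0\qquad(j\le l),
\end{gathered}\tag{4.1}
$$

*and $|\zeta|,|\nu|<M$, where $M$ depends only on $\alpha_0,\alpha_1,n$. For two sets of data,*

$$\int|\zeta-\tilde\zeta|^2d\tau\le c\Big(|Q-\tilde Q|^2+|q-\tilde q|^2+\sum_j|\min(d_j,M)-\min(\tilde d_j,M)|\Big).\tag{4.2}$$

*Proof.* Suppose first that every $d_j$ is positive. The function

$$\varphi(a)=\max\{a\cdot\zeta-\tfrac12\zeta\cdot Q\zeta:\zeta_j\le d_j\text{ for }j\le l\}$$

is continuously differentiable, and its gradient is the maximizer. It is coercive because $0$ is an interior feasible point. Let $a$ minimize $\int\varphi(a-\tau q)\,d\tau$, and put

$$\zeta(\tau)=\nabla\varphi(a-\tau q),\qquad\nu=a-\tau q-Q\zeta .$$

Then $\bar\zeta=0$, so $a=\bar\nu$, and the Kuhn–Tucker conditions give (4.1).

The functions $\zeta$ and $\nu$ are Lipschitz, uniformly in the data. Each $\zeta_j$ vanishes somewhere, and $\nu_j$ vanishes at the same point. This gives a uniform bound, and we take $M$ larger than this bound. The case $d\ge0$ follows from the Arzelà–Ascoli theorem.

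Since $|\zeta|<M$, relation (4.1) remains true when $d_j$ is replaced by $\min(d_j,M)$. Make this replacement in both sets of data. Subtract the two equations, multiply by $\zeta-\tilde\zeta$, and integrate. The constant terms drop out, and

$$(\nu_j-\tilde\nu_j)(\zeta_j-\tilde\zeta_j)\ge(\nu_j-\tilde\nu_j)(d_j-\tilde d_j)\ge-M|d_j-\tilde d_j| .$$

Young's inequality gives (4.2). □

With a constant $c_1$ to be fixed in the next proof, define

$$\varepsilon_h=h(\vartheta_h+\gamma(c_1h)+\omega_h)\quad\text{if }k=1,\qquad\varepsilon_h=h\vartheta_h\quad\text{if }k\ge2 .$$

Observe that $h^{3/2}\le\varepsilon_h\le ch$.

THEOREM 4.2. *There are functions $x_*$, $\mu_*\ge0$ and $r$, and a piecewise constant function $\rho$, with the following properties:*

(a) *$|x_*-x|+|\mu_*-\Pi\mu|\le ch$ and $|\Pi(x_*-x)|\le ch^2$. Also, $\mu_{*j}=0$ wherever $\sigma_j>ch$.*

(b) *$K(x_*)\le0$ and $-\langle\mu_*,K(x_*)\rangle\le c\varepsilon_h^2$. If $\sigma_j<\theta$ somewhere on $J$, then $\Pi K_j(x_*)=-\Pi\sigma_j$ on $J$.*

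(c) *$Dp_*=\nabla f(x_*)+\nabla K(x_*)^T\mu_*-\rho-r$, and $\|\rho\|_1+\|r\|\le c\varepsilon_h$.*

(d) *$|\langle x_*-x,D\phi\rangle|\le c\varepsilon_h\|\phi\|$ for all $\phi\in\mathcal S_h$.*

*Proof.* If $k\ge2$, take $x_*=x$, $\mu_*=\Pi\mu$ and $\rho=0$, and apply Lemma 3.1. Suppose that $k=1$.

*Construction.* Group the elements into a bounded number of blocks of consecutive elements, each block lying in one patch. Fix a block, number its index set $I$ as $1,\dots,l$, and put $\hat\sigma=(\sigma_I,0)\in R^n$. For small $\upsilon\in R^n$, let $\Psi(\upsilon,t)$ be the solution $\xi$ near $x(t)$ of

$$\big(K_I(\xi,t)+\sigma_I(t),\;Z(\xi-x(t))\big)=\upsilon .$$

By the inverse function theorem,

$$\Psi(\upsilon,t)=x(t)+T(t)^{-1}\upsilon+\Psi_2(t)(\upsilon,\upsilon)+O(|\upsilon|^3),\tag{4.3}$$

where $T^{-1}\in W^{2,\infty}$ and the bilinear map $\Psi_2(t)$ is Lipschitz in $t$.

On an element $J$ of the block, let $\tau=(t-t_J)/h_J$ and $T_J=T(t_J)$. Apply Lemma 4.1 with

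$$Q=T_J^{-T}(\Pi W)T_J^{-1},\qquad q=\frac{h_J}h\big(T_J^{-T}\Pi w+Q\hat\sigma'(t_J)\big),\qquad d=\frac{\Pi\sigma_I}h .$$

The bounds $\alpha_0,\alpha_1$, and hence $M$, can be chosen independently of the element and the mesh. Define

$$\upsilon=h\zeta+\hat\sigma-\Pi\hat\sigma,\qquad x_*=\Psi(\upsilon,t),\qquad\mu_{*j}=(\Pi\mu_j-h\bar\nu_j)_++h\nu_j\quad(j\in I),$$

and $\mu_{*j}=0$ for $j\notin I$. Then

$$\Pi\upsilon=0,\qquad\upsilon=h\chi+O(h^2),\qquad\text{where }\chi=\zeta+\tau\frac{h_J}h\hat\sigma'(t_J).\tag{4.4}$$

*Properties (a) and (b).* The estimates in (a) follow from (4.3) and (4.4). If $\mu_{*j}\ne0$ somewhere on $J$, then $\Pi\mu_j\ne0$ or $d_j<M$. In either case $\sigma_j\le ch$ on $J$.

By construction, $K_j(x_*)=h(\zeta_j-d_j)\le0$ for $j\in I$, and this function has mean $-\Pi\sigma_j$. For $j\notin I$, both $K_j(x)$ and $K_j(x_*)$ are at most $-\theta$. Finally, the complementarity in (4.1) gives

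$$-\langle\mu_*,K(x_*)\rangle\le\langle\Pi\mu,\sigma\rangle\le c\varepsilon_h^2 .$$

*Property (c).* By (4.1), (4.3) and (4.4),

$$(\Pi W)(x_*-x)=hT_J^TQ\chi+O(h^2)=hT_J^T(\bar\nu-\nu)-(t-t_J)\Pi w+O(h^2).$$

A Taylor expansion now gives

$$
\begin{aligned}
\nabla f(x_*)+\nabla K(x_*)^T\mu_*
&=\nabla f(x)+G^T\Pi\mu+(\Pi W)(x_*-x)+G(t_J)^T(\mu_*-\Pi\mu)+O(h^2)\\
&=\nabla f(x)+G^T\Pi\mu-(t-t_J)\Pi w+\rho+O(h^2),
\end{aligned}
$$

where

$$\rho=\sum_{j\in I}(h\bar\nu_j-\Pi\mu_j)_+\,G_j(t_J)^T .$$

Comparison with (3.2) proves the identity in (c), with $r=O(hs_h)$.

If $\rho\ne0$ on $J$, then $\Pi\mu_j<Mh$ and $d_j<M$ for some $j$. Thus $\Pi(\mu_j+\sigma_j)<2Mh$, and $\mu_j+\sigma_j\le4Mh$ on at least half of $J$. Since $|\rho|\le ch$, we obtain $\|\rho\|_1\le ch\gamma(4Mh)$. We require $c_1\ge4M$.

*Property (d).* On $J$ we have $\phi=\phi(t_J)+(t-t_J)\phi'$. Hence by (a),

$$\langle x_*-x,D\phi\rangle=\langle\eta,\phi'\rangle+O(h^2\|\phi\|),\qquad\eta:=\Pi\big((x_*-x)+(t-t_J)A(x_*-x)\big).$$

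Also $|\eta|\le ch^2$. The sum of $|\phi|^2$ over the mesh points is at most $ch^{-1}\|\phi\|^2$, so summation by parts gives

$$|\langle\eta,\phi'\rangle|^2\le ch^{-1}\Big(h^4+\sum|[\eta]|^2\Big)\|\phi\|^2.\tag{4.5}$$

The jumps between blocks contribute $O(h^4)$ to this sum. Within a block, (4.3) and (4.4) give

$$\eta=h^2\int\Big\{\tau\frac{h_J}h\big((T^{-1})'+AT^{-1}\big)(t_J)\,\chi+\Psi_2(t_J)(\chi,\chi)\Big\}d\tau+O(h^3).$$

Moreover $|[Q]|+|[q]|\le c(h+|[\Pi\mu]|+|[h_J]|/h)$. Since $\chi$ is bounded, (4.2) implies

$$|[\eta]|^2\le ch^4\Big(h^2+|[\Pi\mu]|^2+h^{-2}[h_J]^2+\sum_j|[\min(d_j,M)]|\Big).\tag{4.6}$$

It remains to sum the last term. If $[\min(d_j,M)]\ne0$ between $J$ and $J'$, then $\sigma_j\le c_1h$ on $J\cup J'$, provided $c_1$ is large enough. This fixes $c_1$. The jump is at most $h^{-1}\int_{J\cup J'}|\sigma_j'|$. We claim that

$$\int_{\{\sigma_j\le c_1h\}}|\sigma_j'|\,dt\le c\big(h+h^{1/2}\gamma(c_1h)\big).\tag{4.7}$$

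On each of the two end intervals of length $h^{1/2}$, either $\sigma_j$ is monotone or $|\sigma_j'|\le ch^{1/2}$. In both cases the contribution is $O(h)$. At any other point with $\sigma_j(t)\le c_1h$, the inequalities $\sigma_j(t\pm h^{1/2})\ge0$ give $|\sigma_j'(t)|\le ch^{1/2}$. Now $\sigma_j'=0$ almost everywhere on $\{\sigma_j=0\}$, while $\mu_j=0$ almost everywhere on $\{0<\sigma_j\le c_1h\}$. The latter set therefore has measure at most $\gamma(c_1h)$, and (4.7) follows.

Combining (3.1), (4.6) and (4.7),

$$h^{-1}\sum|[\eta]|^2\le c\big(h^3+h^2\vartheta_h^2+h^2\omega_h^2+h^{5/2}\gamma(c_1h)\big)\le c\varepsilon_h^2 .$$

With (4.5), this proves (d). □

## 5. Fundamental inequalities

Put

$$e=p_h-p_*,\qquad E^2=\|x_h-x_*\|^2+\|\delta u\|^2 .$$

Lemma 3.2 gives $E\le ch$. By Theorem 4.2(a), $\int_0^tA(x_*-x)\,ds=O(h^2)$ uniformly in $t$, so

$$\|y\|_\infty\le c(E+h^2).\tag{5.1}$$

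Subtracting Theorem 4.2(c) from (3.5),

$$De=\nabla f(x_h)-\nabla f(x_*)+\nabla K(x_h)^T\mu_h-\nabla K(x_*)^T\mu_*+\rho+r.\tag{5.2}$$

The dual functional need not be uniformly concave. The independence assumption takes the place of this property.

LEMMA 5.1. *$\|e\|\le c(E+\varepsilon_h)$.*

*Proof.* On a patch, let $P(t)$ be the orthogonal projection onto the kernel of $G_I(t)$. We first show that

$$|\delta p|\le c(|\delta u|+|P\,\delta p|).\tag{5.3}$$

Where $|\delta u|>\theta$, this follows from the boundedness of $p_h$. Elsewhere, the multiplier $\lambda_h$ associated with $u_h$ is bounded and vanishes outside $I'$, and

$$B^T\delta p=\nabla H_{I'}(u)^T(\lambda_h-\lambda)_{I'}+O(|\delta u|).$$

Write $\delta p=P\,\delta p+G_I^Ta$. Independence gives $|a|\le c(|\delta u|+|P\,\delta p|)$, which proves (5.3).

Next let $P_h(t)$ project onto the kernel of $\nabla K_I(x_h(t),t)$, so that $|P_h-P|\le c|\delta x|$. Both $\mu_h$ and $\mu_*$ vanish outside $I$, and $\mu_*$ is bounded. Thus (5.2) gives

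$$|P_hDe|\le c|x_h-x_*|+|\rho|+|r| .$$

Since $(Pe)'=P'e-PA^Te+P_hDe+(P-P_h)De$, it follows that

$$|(Pe)'|\le c\big(|e|+|x_h-x_*|+|\rho|+|r|+|\delta x||e'|\big).\tag{5.4}$$

Choose $\ell>0$ so small that every interval of length $\ell$ lies in a patch. Let $\Omega$ be an interval of length at most $\ell$ composed of elements, and let $\|\cdot\|_\Omega$ be the norm of $L^2(\Omega)$. Since $\|\delta x\|\le ch$, an inverse inequality gives $\int_\Omega|\delta x||e'|\le c\|e\|_\Omega$. For any $t_0\in\Omega$, relations (5.3) and (5.4) therefore imply

$$
\begin{aligned}
\|e\|_\Omega&\le c(E+\varepsilon_h)+c\ell^{1/2}\max_\Omega|Pe|,\\
\max_\Omega|Pe|&\le|(Pe)(t_0)|+c(\|e\|_\Omega+E+\varepsilon_h),
\end{aligned}
$$

with $c$ independent of $\ell$. Fixing $\ell$ small enough, we obtain

$$\|e\|_\Omega\le c\big(E+\varepsilon_h+|(Pe)(t_0)|\big).\tag{5.5}$$

By (2.4) and (5.1), $|b_h-x(1)|\le c(E+h^2)\le\theta$. The vector $p_h(1)$ lies in the range of $\nabla K_I(b_h,1)^T$, and $p_*(1)=p(1)$ lies in the range of $G_I(1)^T$. Hence $|(Pe)(1)|\le c(E+h^2)$. This gives the required bound on an interval $\Omega$ ending at $1$.

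Now cover $\mathcal T$ from right to left by a bounded number of such intervals, with consecutive overlaps of length at least $\ell/4$. Once the bound holds on one interval, its overlap with the next contains a point $t_0$ where $|e(t_0)|\le c(E+\varepsilon_h)$. Then (5.5) gives the bound on the next interval. □

THEOREM 5.2. *We have*

$$E^2+\|e\|^2+\langle\mu_h,-K(x_*)\rangle+\langle\mu_*,-K(x_h)\rangle\le c\varepsilon_h^2,\tag{5.6}$$

*where each term on the left is nonnegative.*

*Proof.* Take $\phi=e$ in (2.3). The right side is $(b_h-x(1))\cdot(p_h(1)-p(1))$. It is nonpositive by the minimizing properties of $b_h$ and $x(1)$. Convexity gives

$$
\begin{gathered}
\delta u\cdot B^T\delta p\ge\alpha|\delta u|^2,\qquad
\mu_h\cdot\nabla K(x_h)(x_h-x_*)\ge-\mu_h\cdot K(x_*),\\
-\mu_*\cdot\nabla K(x_*)(x_h-x_*)\ge\mu_*\cdot(K(x_*)-K(x_h)).
\end{gathered}
$$

Using (5.2), we arrive at

$$
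\begin{aligned}
\alpha E^2-\langle\mu_h,K(x_*)\rangle-\langle\mu_*,K(x_h)\rangle
\le{}&-\langle\mu_*,K(x_*)\rangle-\langle\rho+r,x_h-x_*\rangle\\
&+\langle x-x_*,De\rangle+\langle\delta u,B^T(p_*-p)\rangle .
\end{aligned}
$$

Since $\rho$ is piecewise constant, (2.4) and (5.1) give

$$|\langle\rho,x_h-x_*\rangle|=|\langle\rho,\Pi y-\Pi(x_*-x)\rangle|\le c\varepsilon_h(E+h^2).$$

By Theorem 4.2 and Lemmas 3.1 and 5.1, the other terms on the right are at most $c\varepsilon_h(E+\varepsilon_h)$. Young's inequality and Lemma 5.1 complete the proof. □

## 6. Error estimates

We now state the main results. The first places no restriction on the contact sets $\Gamma_j=\{t:\sigma_j(t)=0\}$.

THEOREM 6.1. *Suppose that the convexity, Slater and independence assumptions hold, and that the meshes are quasi-uniform. For $k=1$ and $h$ sufficiently small,*

$$\|u-u_h\|+\|p-p_h\|+\|\Pi(x-x_h)\|_\infty\le ch\big(\vartheta_h+\gamma(ch)+\omega_h\big).\tag{6.1}$$

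*In particular, on uniform meshes these errors are $o(h)$ if $\gamma(0)=0$. They are $O(h^{3/2})$ if $\mu$ has bounded variation and $\gamma(\epsilon)=O(\epsilon^{1/2})$.*

*For $k\ge2$, the right side of (6.1) can be replaced by $ch\vartheta_h$, and*

$$\frac\alpha2\|z-z_h\|^2\le L(p)-L(p_h)\le ch^2\vartheta_h^2 .$$

*The last bound is always $o(h^2)$, and it is $O(h^3)$ if $\mu$ has bounded variation.*

For the second result we need the following hypothesis, in which the distance to the empty set is taken to be $1$.

NONDEGENERACY ASSUMPTION. *The function $\mu$ has bounded variation, and there are $\beta>0$ and a finite set $\Sigma\subset\mathcal T$ such that, for all $i$ and $j$:*

(i) *$\Gamma_j$ is a finite union of intervals of positive length, and $\mu_j\ge\beta$ almost everywhere on $\Gamma_j$;*

(ii) *$\sigma_j(t)\ge\beta\operatorname{dist}(t,\Gamma_j)^2$ on $\mathcal T$;*

(iii) *$\lambda_i(t)-H_i(u(t),t)\ge\beta\operatorname{dist}(t,\Sigma)$ on $\mathcal T$.*

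Condition (i) corresponds to hypothesis (iv) of [11, Thm. 10.2]. Several constraints may be active together, and their junction times may coincide.

THEOREM 6.2. *In addition to the hypotheses of Theorem 6.1, suppose that the nondegeneracy assumption holds. If $k=1$, suppose also that $\omega_h=O(h^{1/2})$. Then*

$$\|u-u_h\|=O(h^{3/2}),\qquad\|u-u_h\|_\infty=O(h),\qquad\|x-\hat x_h\|_\infty=O(h^2).$$

Without state constraints, the classical duality argument goes through. The result is akin to Hinze's estimate for variational discretization [12].

PROPOSITION 6.3. *Under the hypotheses of Theorem 6.1, if there are no state constraints, then for every $k\ge1$,*

$$\|u-u_h\|\le ch\|z-z_h\| .$$

Theorem 6.1 follows from (2.4), (5.1), (5.6), and Lemmas 3.1 and 3.2. Theorem 6.2 rests on two further lemmas. Its hypotheses are assumed until its proof is complete, and constants may now depend on the bound for $h^{-1/2}\omega_h$.

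Conditions (i) and (ii) give $\gamma(\epsilon)=O(\epsilon^{1/2})$, so $\varepsilon_h\le ch^{3/2}$. By (5.6), Lemma 3.1 and inverse inequalities,

$$\|\delta p\|_\infty\le ch,\qquad\|D\,\delta p\|\le ch^{1/2},\qquad\|p_h'\|_\infty\le c.\tag{6.2}$$

Since $|\delta u|\le c|\delta p|$, both estimates for the control are already proved.

Next apply (2.2) on the compact set of $(q,t)$ with $|q|\le c$ and $|X(q,t)-x(t)|\le\theta$. This gives

$$\|\mu_h\|_\infty\le c,\qquad\|\delta\mu\|\le ch^{1/2}.\tag{6.3}$$

If $k=1$, the derivative of $Dp_h$ is bounded on each element. In this case (2.2) also shows that $x_h$ and $\mu_h$ are Lipschitz on each element, with a constant independent of $h$.

We also linearize the control law. By (iii) and continuity, the set of active control constraints is constant on each component of $\mathcal T\setminus\Sigma$. Treat these constraints as equalities and apply the implicit function theorem to the Kuhn–Tucker system for $U$. The derivative of its solution with respect to $q$, at $q=B^Tp$, is

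$$V=Y\Big(Y^T\big(\nabla^2g(u)+\textstyle\sum_i\lambda_i\nabla^2H_i(u)\big)Y\Big)^{-1}Y^T,$$

where the columns of $Y$ form an orthonormal basis for the kernel of the active gradients. The matrix $V$ is Lipschitz on each component.

Where $\operatorname{dist}(t,\Sigma)\ge ch$, conditions (iii) and (6.2) show that the solution at $q=B^Tp_h$ satisfies the remaining inequalities and sign conditions. It therefore equals $u_h$, and $\delta u=VB^T\delta p+O(h^2)$. On the remaining set, of measure $O(h)$, the remainder is $O(h)$. With $S=BVB^T$ and $v=\hat x_h-x$, we conclude that

$$\|v'-Av-S\,\delta p\|_1\le ch^2,\qquad v(0)=0.\tag{6.4}$$

Finally, define

$$a(\xi,v)=\langle W\xi,v\rangle+\xi(1)\cdot W_1v(1),\qquad W_1=\sum_j\kappa_j\nabla^2K_j(x(1),1).$$

Let $\mathcal V$ be the space of Lipschitz functions $\xi$ with $\xi(0)=0$ and $G_j\xi=0$ on $\Gamma_j$ for every $j$.

LEMMA 6.4. *We have $|G_jv|\le ch^2$ on $\Gamma_j$, and*

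$$|\langle\delta p,\xi'-A\xi\rangle+a(\xi,v)|\le ch^2\|\xi'\|_\infty\qquad\forall\xi\in\mathcal V.\tag{6.5}$$

*Proof.* By Theorem 4.2(a), (5.1) and (5.6), on every element $J$,

$$\int_J|\delta x|^2\le ch^3,\qquad\int_J(|\delta x|+|\delta u|)\le ch^2,\qquad|y|\le ch^{3/2}.\tag{6.6}$$

Since $\Pi(\delta x-y)=0$, it follows that $\int_0^tA(\delta x-y)\,ds=O(h^2)$. The equation $(y-v)'=A(y-v)+A(\delta x-y)$ and Gronwall's inequality give

$$\|y-v\|_\infty\le ch^2.\tag{6.7}$$

*The contact set.* On an element $J\subset\Gamma_j$ we have $\mu_{*j}\ge\beta/2$. Hence $\int_J|K_j(x_h)|\le ch^3$ by (5.6). Expanding $K_j$ about $x$, and using (2.4) and (6.6),

$$\int_JK_j(x_h)=G_j(t_J)\int_Jy+O(h^3).$$

Thus $|G_j(t_J)\Pi y|\le ch^2$ on $J$. By (6.6), the oscillation of $G_jy$ on any element is $O(h^2)$. Every point of $\Gamma_j$ is within distance $h$ of an element contained in $\Gamma_j$. With (6.7), this proves the first assertion.

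*The multiplier off the contact set.* Let $\varrho=\operatorname{dist}(\cdot,\Gamma_j)$. We claim that

$$\int_{\mathcal T}\mu_{hj}\,\varrho\,dt\le ch^2.\tag{6.8}$$

We construct $\tilde\mu$ with $0\le\tilde\mu\le\mu_{hj}$ such that

$$\int\tilde\mu\varrho^2\le c\int\mu_{hj}|K_j(x_*)|,\qquad\int(\mu_{hj}-\tilde\mu)\varrho\le ch^2.\tag{6.9}$$

If $k\ge2$, then $x_*=x$, and $\tilde\mu=\mu_{hj}$ will do by (ii).

Let $k=1$. For a large constant $c_2$, condition (ii) and Theorem 4.2(a) give $|K_j(x_*)|\ge\beta\varrho^2/2$ wherever $\varrho\ge c_2h^{1/2}$. On each element meeting $\{\varrho<c_2h^{1/2}\}$, let $\tilde\mu$ be the infimum of $\mu_{hj}$ over the element. Elsewhere let $\tilde\mu=\mu_{hj}$. On an element of the first kind, Theorem 4.2(b) gives

$$\beta\int_J\tilde\mu\varrho^2\le\int_J\tilde\mu\sigma_j=\int_J\tilde\mu|K_j(x_*)| ,$$

so the first inequality in (6.9) holds. On these elements $\mu_{hj}-\tilde\mu\le ch$, and the integral of $\varrho$ over their union is $O(h)$. This gives the second inequality.

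The set $\{0<\varrho\le h\}$ has measure $O(h)$. Hence by (5.6), (6.3) and (6.9),

$$\int\tilde\mu\varrho\le ch^2+h^{-1}\int\tilde\mu\varrho^2\le ch^2,$$

and (6.8) follows.

*The weak equation.* Let $\xi\in\mathcal V$ with $\|\xi'\|_\infty\le1$. From (2.1) and (3.5),

$$D\,\delta p=W_h\,\delta x+G^T\delta\mu,\qquad W_h=\int_0^1\Big(\nabla^2f+\sum_j\mu_{hj}\nabla^2K_j\Big)(x+s\,\delta x)\,ds .$$

Since $\mu_jG_j\xi=0$ and $|G_j\xi|\le c\operatorname{dist}(\cdot,\Gamma_j)$, (6.8) gives $\langle G^T\delta\mu,\xi\rangle=O(h^2)$.

By (6.3), $\|W_h-W\|\le ch^{1/2}$. Using (2.4), write

$$\langle W_h\,\delta x,\xi\rangle=\langle W\xi,y\rangle+\langle(W_h-W)\xi,y\rangle+\langle W_h\xi-\Pi(W_h\xi),\,\delta x-y\rangle .$$

The second term is $O(h^2)$. So is the third:

- If $k=1$, then $W_h$ is uniformly Lipschitz on each element, and both factors have norm $O(h)$.
- If $k\ge2$, the first factor has norm $O(h^{1/2})$ by (3.1) and the bound for $W_h-W$, and the second has norm $O(h^{3/2})$.

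With (6.7), we obtain

$$\langle D\,\delta p,\xi\rangle=\langle W\xi,v\rangle+O(h^2).\tag{6.10}$$

At the endpoint, $p_h(1)=-\nabla K(b_h,1)^T\kappa_h$, where $\kappa_{hj}=0$ unless $1\in\Gamma_j$. Independence and (6.2) give $|\kappa_h-\kappa|\le ch$. Now $G_j(1)\xi(1)=0$ when $1\in\Gamma_j$, and $b_h-x(1)=y(1)$. A Taylor expansion therefore gives

$$\delta p(1)\cdot\xi(1)=-\xi(1)\cdot W_1v(1)+O(h^2).$$

Integrating by parts in (6.10) yields (6.5). □

Let $\mathcal H$ denote the space of functions in $H^1(\mathcal T;R^n)$ that vanish at $0$.

LEMMA 6.5. *For each $t_0\in\mathcal T$ and each unit vector $d$, there are $\xi\in\mathcal V$, $\pi\in L^\infty$, and signed measures $\mathfrak m_j$ carried by $\Gamma_j$, such that $\xi'-A\xi=S\pi$ and*

$$d\cdot\phi(t_0)=\langle\pi,\phi'-A\phi\rangle+a(\xi,\phi)+\sum_j\int G_j\phi\,d\mathfrak m_j\qquad\forall\phi\in\mathcal H.\tag{6.11}$$

*The norms $\|\xi'\|_\infty$ and $\|\pi\|_\infty$, and the total variations of the $\mathfrak m_j$, are bounded independently of $t_0$ and $d$.*

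*Proof.* The formula for $V$ and the independence property show that $G_ISG_I^T$ is uniformly positive definite on each patch. For $\upsilon\in L^2$, let $\xi\in\mathcal H$ solve $\xi'=A\xi+S^{1/2}\upsilon$.

We first check that $\upsilon\mapsto(G_j\xi|_{\Gamma_j})_j$ maps $L^2$ onto $\prod_jH^1(\Gamma_j)$. By the Slater assumption, $0\notin\Gamma_j$. Choose $\ell>0$ smaller than the distance from $0$ to each $\Gamma_j$ and smaller than the gaps between components of each $\Gamma_j$. Require also that $\sigma_j<\theta$ within distance $\ell$ of $\Gamma_j$. Given targets $\varphi_j$, prescribe for each component $[t_1,t_2]$ of $\Gamma_j$

$$(G_j\xi)'=\frac{\varphi_j(t_1)-(G_j\xi)(t_1-\ell)}\ell\quad\text{on }(t_1-\ell,t_1),\qquad(G_j\xi)'=\varphi_j'\quad\text{on }(t_1,t_2).$$

At any time, the indices involved belong to the set $I$ of a patch. Since

$$(G_j\xi)'=(G_j'+G_jA)\xi+G_jS^{1/2}\upsilon,$$

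the conditions can be solved for $\upsilon$ as a bounded linear function of $\xi$ and the prescribed derivatives. Integrating forward over finitely many intervals proves surjectivity.

Now minimize

$$\tfrac12\|\upsilon\|^2+\tfrac12a(\xi,\xi)-d\cdot\xi(t_0)$$

subject to $G_j\xi=0$ on $\Gamma_j$ for all $j$. The form $a$ is nonnegative, so a minimizer exists, and $\|\upsilon\|\le c$. By surjectivity there is a Lagrange multiplier of norm at most $c$.

Compose the $j$th component of this multiplier with restriction to $\Gamma_j$. On scalar $H^1$ functions vanishing at $0$, the result has the form $\varphi\mapsto\langle N_j,\varphi'\rangle$ with $\|N_j\|\le c$. It annihilates the functions vanishing on $\Gamma_j$. In particular, $N_j$ is constant on each component of $\mathcal T\setminus\Gamma_j$.

The map $\phi\mapsto\phi'-A\phi$ is an isomorphism of $\mathcal H$ onto $L^2$. Hence there is $\pi$, with $\|\pi\|\le c$, such that

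$$d\cdot\phi(t_0)=\langle\pi,\phi'-A\phi\rangle+a(\xi,\phi)+\langle N,(G\phi)'\rangle\qquad\forall\phi\in\mathcal H.\tag{6.12}$$

Comparison with the multiplier rule gives $\upsilon=S^{1/2}\pi$, so $\xi'-A\xi=S\pi$.

By (6.12), the derivative of $\psi=\pi+G^TN$ is an $L^2$ function plus a point mass at $t_0$. Thus $\psi$ and its variation are bounded by $c$.

The set $\Sigma$ and the junction times divide $\mathcal T$ into finitely many intervals. On one of them, let $I$ now be the set of active state constraints. There $N_j$ is constant for $j\notin I$, and

$$0=(G_I\xi)'=(G_I'+G_IA)\xi+G_IS(\psi-G^TN).$$

The matrix $S$ is Lipschitz on this interval, and $G_ISG_I^T$ is uniformly positive definite. Solving for $N_I$ shows that $N$ and its variation are bounded by $c$. Hence $\pi$ and $\xi'$ are bounded.

Integration by parts writes $\langle N_j,\varphi'\rangle$ as $\int\varphi\,d\mathfrak m_j$, where $\mathfrak m_j$ is a measure on $(0,1]$ of total variation at most $c$. It is carried by $\Gamma_j$, since it annihilates the functions vanishing there. Thus (6.12) becomes (6.11). □

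*Proof of Theorem 6.2.* Only the state estimate remains. Insert $\phi=v$ in (6.11). By (6.4) and the first assertion of Lemma 6.4,

$$d\cdot v(t_0)=\langle S\pi,\delta p\rangle+a(\xi,v)+O(h^2)=\langle\xi'-A\xi,\delta p\rangle+a(\xi,v)+O(h^2).$$

By (6.5), this is $O(h^2)$ uniformly in $t_0$ and $d$. □

*Proof of Proposition 6.3.* Here $p(1)=p_h(1)=0$, and $W=\nabla^2f(x)$ is Lipschitz. Define

$$V_h=\frac{\delta u\,\delta u^T}{\delta u\cdot B^T\delta p}$$

where $\delta u\ne0$, and $V_h=0$ elsewhere. This matrix is positive semidefinite, $|V_h|\le1/\alpha$, and $\delta u=V_hB^T\delta p$. Consider the boundary value problem

$$\xi'-A\xi=BV_hB^T\pi-\delta p,\qquad D\pi=W\xi,\qquad\xi(0)=\pi(1)=0 .$$

Any solution satisfies $\alpha\|\xi\|^2\le\langle\pi,\delta p\rangle$ and $\|\pi\|\le c\|\xi\|$. The same inequalities show that the homogeneous problem has only the zero solution. Hence a solution exists, and $\|\xi\|_{H^1}+\|\pi\|_{H^2}\le c\|\delta p\|$.

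By Lemma 3.3, $D\,\delta p=W\delta x+O(|\delta x|^2)$. Therefore

$$
\begin{aligned}
\|\delta p\|^2&=\langle\delta u,B^T\pi\rangle+\langle D\,\delta p,\xi\rangle\\
&=\langle\delta u,B^T\pi\rangle+\langle\delta x,D\pi\rangle+O(\|\delta x\|^2\|\delta p\|).
\end{aligned}
$$

By (2.3), we may subtract from $\pi$ its piecewise linear interpolant. Since $\|\delta x\|\le ch$, this gives $\|\delta p\|\le ch\|z-z_h\|$. Finally, $\|\delta u\|\le c\|\delta p\|$. □

## 7. Lower bounds

Three problems show the limits of these estimates.

*Problem A.* This is Problem II of [11]:

$$\text{minimize}\quad\frac12\int_0^1(x^2+u^2)\,dt\quad\text{subject to}\quad x'=u,\quad u\le1,\quad x\le b,\quad x(0)=x_0 .$$

We take the values $x_0<b<0$ of [11, Appendix 3]. The control constraint is active on $[0,\frac14]$, the state constraint is active on $[\frac34,1]$, and $x''=x$ in between. We have $p'=x\le b$ on $[0,\frac34]$, while $p=0$ and $\mu=-b$ on $[\frac34,1]$. All our assumptions, including nondegeneracy, hold.

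PROPOSITION 7.1. *Use a uniform mesh of $N$ elements in Problem A, with $N\equiv2\pmod4$. For every $k\ge1$,*

$$\|u-u_h\|\ge c_0h^{3/2},\qquad\|u-u_h\|_\infty\ge c_0h,\qquad\|x-\hat x_h\|_\infty\ge c_0h^2 .$$

*Proof.* The point $\frac34$ is the midpoint of an element $J$. With $\tau=(t-\frac34)/h$, we have on $J$

$$u=bh\min(\tau,0)+O(h^2),\qquad x=b+\tfrac12bh^2\min(\tau,0)^2+O(h^3).$$

By (6.2), $u_h=\min(p_h,1)=p_h$ on $J$. Thus $u_h$ and $\hat x_h$ are polynomials there, of degrees at most $k$ and $k+1$. The functions $\min(\tau,0)$ and $\min(\tau,0)^2$ have positive distance from these polynomial spaces. □

Theorem 6.2 thus proves the order $3/2$ observed in [11] for this problem, and Proposition 7.1 shows that it is exact.

The order $2$ observed there on fitted meshes also has a short proof. If $k=1$ and $\frac34$ is a mesh point, then $x_h=\min(p_h',b)$ and $\Pi x=\min(p_*',b)$. Hence $\langle\delta x,e'\rangle\ge0$, and (2.3) gives $\langle\delta u,e\rangle\le0$. Therefore

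$$\|\delta u\|^2\le\langle\delta u,\delta p\rangle\le\langle\delta u,p_*-p\rangle\le ch^2\|\delta u\| .$$

The next problem shows that this behavior is special.

*Problem B.*

$$\text{minimize}\quad\frac12\int_0^1[(x-b-\chi)^2+u^2]\,dt\quad\text{subject to}\quad x'=u,\quad x\le b,\quad x(0)=b(0)-\sigma(0).$$

Here

$$b(t)=\tfrac16t^3+(\sigma'(1)-\tfrac12)t,\qquad\chi=\sigma''-\sigma+\mu-t,$$

and $(\sigma,\mu)$ is one of the following pairs.

Case 1. $\sigma=(t-\frac12)^{2j}$ for an integer $j\ge1$, and $\mu=0$.

Case 2. $\sigma=(\frac12-t)_+^6$ and $\mu=0$.

Case 3. $\sigma=\cosh((\frac12-t)_+)-1$, and $\mu$ is the characteristic function of $[\frac12,1]$. In this case $\chi=1-t$.

The assumptions of § 2 hold, and (2.1) is satisfied by $x=b-\sigma$ and $u=p=x'$. Case 3 is nondegenerate.

PROPOSITION 7.2. *Use linear elements in Problem B, on a uniform mesh containing the point $\frac12$. Then $\|u-u_h\|$ has exact order $h^{1+1/(2j)}$ in Case 1 and exact order $h$ in Case 2. In Case 3,*

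$$\|u-u_h\|\ge c_0h^{7/4}.$$

*Proof.* The upper bounds follow from (6.1). For the lower bounds we may assume that $\|\delta u\|\le h/100$, and hence that $\|y\|_\infty\le h/100$. We have

$$u_h=p_h,\qquad x_h-b=\min(p_h'+\chi,0),\qquad\mu_h=\max(p_h'+\chi,0).$$

In each case $\|p-p_*\|\le ch^2$. Together with (2.4), this gives

$$e'=\Pi y+\Pi(\mu_h-\mu),\qquad\|e\|\le\|\delta u\|+ch^2.\tag{7.1}$$

Let $\Omega$ be the union of the elements on which $\sigma\le h/100$ and $\mu=0$ almost everywhere. It is an interval in $[\frac14,1]$. Its length $|\Omega|$ is at least $c_0h^{1/(2j)}$, $\frac12$, and $c_0h^{1/2}$ in the three cases.

On $\Omega$ we have $\chi'\le-\frac12$, so $\Pi|p_h'+\chi|\ge h/8$. The negative part of $p_h'+\chi$ has mean $\Pi(\sigma-y)\le h/50$ there. Hence

$$\Pi\mu_h\ge h/10\quad\text{on }\Omega .$$

In Cases 1 and 2, multiply the identity in (7.1) by $t$ and integrate. Since $e(1)=p_h(1)\le0$,

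$$\frac{h|\Omega|}{40}\le\int_0^1t\,\Pi\mu_h\,dt\le\|e\|+\|y\|_\infty\le2\|\delta u\|+ch^2 .$$

In Case 3, (7.1) gives $e'\ge h/20$ on $\Omega$. Hence $\|e\|\ge c_0h|\Omega|^{3/2}\ge c_0h^{7/4}$, and (7.1) completes the proof. □

Thus the term $\gamma(ch)$ in (6.1) enters with the correct power, even for polynomial data. Case 3 shows that placing the contact points in the mesh does not ensure order $2$. The last problem concerns the term $\omega_h$.

*Problem C.* With $\sigma$ as in Case 3,

$$
\begin{aligned}
&\text{minimize}\quad\frac12\int_0^1[(x_1-1)^2+(x_2-t)^2+u^2]\,dt\\
&\text{subject to}\quad x_1'=x_2+u,\quad x_2'=0,\quad x_1\le0,\quad x(0)=(-\sigma(0),0).
\end{aligned}
$$

The solution is $x=(-\sigma,0)$ and $u=p_1=-\sigma'$, with $\mu$ as in Case 3. It is nondegenerate.

PROPOSITION 7.3. *Use linear elements in Problem C, with element lengths alternating between $h$ and $h/2$. Then $\|u-u_h\|\ge c_0h$.*

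*Proof.* Here $u_h=p_{h1}$ and $x_{h1}=\min(1+u_h',0)$, while $x_{h2}=p_{h2}'+u_h+t$. By (2.4), $\Pi x_{h2}=0$. Hence $x_{h2}=(1+u_h')(t-t_J)$ on each element.

Suppose that $\|u-u_h\|=o(h)$ along a sequence of meshes. Recall that $x$ and $u$ vanish on $[\frac12,1]$. By averaging, this interval contains a long element followed by a short one, on whose union $\int u_h^2=o(h^3)$. On these two elements $u_h=o(h)$ and $u_h'=o(1)$, so $x_{h1}=0$.

Let $\varphi$ be the hat function supported on them, and take $\phi=(\varphi,0)$ in (2.3). We obtain

$$0=\int(x_{h2}+u_h)\varphi\,dt=\frac{h^2}{12}-\frac{h^2}{48}+o(h^2),$$

a contradiction. □

Finally, the separation of the cost is needed even without constraints. Take the integrand $\frac12[x^2+(u-x)^2]$, with $x'=u$ and $x(0)=1$. Pointwise minimization gives $u_h=p_h'+2p_h$, where $p_h$ is the Ritz approximation to the solution of

$$p''=2p,\qquad p'(0)+p(0)=1,\qquad p(1)=0 .$$

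For linear elements, the standard estimates give $\|p-p_h\|\le ch^2$ and $\|p'-p_h'\|\ge c_0h$. Hence $\|u-u_h\|\ge c_0h$.

## REFERENCES

[1] A. BENSOUSSAN, J.-L. LIONS AND G. PAPANICOLAOU, *Asymptotic Analysis for Periodic Structures*, North-Holland, Amsterdam, 1978.

[2] J. F. BONNANS AND A. FESTA, *Error estimates for the Euler discretization of an optimal control problem with first-order state constraints*, SIAM J. Numer. Anal., 55 (2017), pp. 445–471.

[3] W. E. BOSARGE, JR. AND O. G. JOHNSON, *Error bounds of high order accuracy for the state regulator problem via piecewise polynomial approximations*, SIAM J. Control, 9 (1971), pp. 15–28.

[4] J. H. BRANDTS, *Superconvergence and a posteriori error estimation for triangular mixed finite elements*, Numer. Math., 68 (1994), pp. 311–324.

[5] F. BREZZI, W. W. HAGER AND P. A. RAVIART, *Error estimates for the finite element solution of variational inequalities, Part II: Mixed methods*, Numer. Math., 31 (1978), pp. 1–16.

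[6] A. L. DONTCHEV AND W. W. HAGER, *The Euler approximation in state constrained optimal control*, Math. Comp., 70 (2001), pp. 173–203.

[7] R. S. FALK, *Error estimates for the approximation of a class of variational inequalities*, Math. Comp., 28 (1974), pp. 963–971.

[8] W. W. HAGER, *The Ritz–Trefftz method for state and control constrained optimal control problems*, SIAM J. Numer. Anal., 12 (1975), pp. 854–867.

[9] W. W. HAGER, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim., 17 (1979), pp. 321–338.

[10] W. W. HAGER, *Convex control and dual approximations*, Control Cybernet., 8 (1979), Part I: pp. 5–22, Part II: pp. 73–86.

[11] W. W. HAGER AND G. D. IANCULESCU, *Dual approximations in optimal control*, SIAM J. Control Optim., 22 (1984), pp. 423–465.

[12] M. HINZE, *A variational discretization concept in control constrained optimization: The linear-quadratic case*, Comput. Optim. Appl., 30 (2005), pp. 45–61.

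[13] F. H. MATHIS AND G. W. REDDIEN, *Ritz–Trefftz approximations in optimal control*, SIAM J. Control Optim., 17 (1979), pp. 307–310.

[14] J. A. NITSCHE, *Ein Kriterium für die Quasi-Optimalität des Ritzschen Verfahrens*, Numer. Math., 11 (1968), pp. 346–348.

[15] S. M. ROBINSON, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[16] E. TRÉLAT AND D. MORTARI, *State-constrained optimal control with the theory of functional connections: Squared slacks and junction exponents*, arXiv:2611.13047, 2026.
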